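# Near-Optimal Stochastic Smoothing for Many Non-Smooth Non-Convex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth non-convex loss plus an average of $m$ Lipschitz non-convex regularizers, each accessed through its own proximal operator, where $m$ may be infinite. The usual approach replaces every regularizer by its Moreau envelope. We prove that this rules out variance reduction: the smoothed problem takes $\Theta(\min\{m,\epsilon^{-2}\}\,\epsilon^{-3})$ proximal operations. The original problem turns out to be much easier. By shifting the envelopes, we find an approximately stationary point with $O(\epsilon^{-3}\log^3(1/\epsilon))$ proximal operations for any number of regularizers. In the worst case this is optimal up to the logarithmic factor, even for convex regularizers.

## 1. Introduction

This paper concerns the problem
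$$\min_{w\in\mathbb R^d}\ h(w):=f(w)+\mathbb E_i[g_i(w)],\tag{1}$$
where $f$ is smooth, each $g_i$ is Lipschitz continuous with a computable proximal operator, and the index $i$ can be sampled. We write $m\le\infty$ for the number of regularizers. No convexity or weak convexity is assumed. Such problems arise in structured sparsity, where there is one penalty for each group or edge and the proximal operator of the average is not available.

For $m=1$, Metel and Takeda (2019a) replace the regularizer by its Moreau envelope and take stochastic gradient steps on majorants of the result. They point out that these majorants are as smooth for a non-convex regularizer as for a convex one, and they propose additional regularizers as future work. We ask whether non-convexity still costs nothing when there are many regularizers. Variance reduction normally relies on continuity of the sampled gradients, and non-convex proximal operators are discontinuous.

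With one regularizer, Xu et al. (2019) showed that smoothing can be avoided. For a non-convex regularizer together with a convex term, Metel and Takeda (2019b) use $O(\epsilon^{-3})$ proximal operations, and Böhm and Wright (2021) obtain the same order for weakly convex composite terms. Several non-convex terms are treated by Yu et al. (2015), Liu et al. (2019) and Zhang et al. (2026), whose methods call every proximal operator in each iteration.

For sampled regularizers, the best bounds we know come from applying standard methods to the smoothed objective. For large $m$, stochastic gradient descent gives $O(\epsilon^{-5})$, and SPIDER (Fang et al., 2018) gives $O(\epsilon^{-4})$ if the regularizers are convex. Goldstein stationarity has subgradient complexity $\Theta(\delta^{-1}\epsilon^{-3})$ (Cutkosky et al., 2023; Kornowski, 2026), but it is a different criterion from the one used here.

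Our two contributions are summarized in Table 1.

- **For the smoothed objective, non-convexity makes variance reduction impossible.** Plain gradient or mini-batch steps are optimal up to a constant, even if the algorithm may use every proximal parameter.
- **For problem (1), non-convexity and the number of regularizers cost only logarithmic factors.** With at most $J$ calls to each sampled regularizer, our algorithm needs $O(\epsilon^{-3-2/J})$ proximal operations for fixed $J$. A logarithmic $J$ nearly matches a lower bound that we prove for convex regularizers.

**Table 1.** Proximal operator complexities for $\delta=\epsilon/L$ and $\lambda=\delta/l$, with $B\asymp\min\{m,\epsilon^{-2}\}$ and $m\ge3$. The criteria are defined in Section 2.

| Criterion | Regularizers | Reference | Complexity |
|---|---|---|---|
| Smoothed, $A_\lambda$ | convex | Fang et al. (2018) | $O(B^{1/2}\epsilon^{-3})$ |
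| Smoothed, $A_\lambda$ | non-convex | Corollary 5, Theorem 9 | $\Theta(B\epsilon^{-3})$ |
| Original, $S_\delta$ | non-convex | Corollary 5, fixed $J$ | $O(B^{1/J}\epsilon^{-3})$ |
| Original, $S_\delta$ | non-convex | Corollary 5 | $O(\epsilon^{-3}\log^3B)$ |
| Original, $S_\delta$ | convex, $m$ large | Theorem 10 | $\Omega(\epsilon^{-3})$ |

## 2. Preliminaries

All norms are Euclidean. The loss $f$ is $L$-smooth, every $g_i$ is $l$-Lipschitz, and $h(w^1)-\inf h\le\Delta$ at the initial point $w^1$. We allow two models for the loss. In the *stochastic* case, a gradient call returns an unbiased estimate of $\nabla f(w)$ with variance at most $\sigma^2$. In the *finite-sum* case, $f$ is an average of $n$ functions that are $L$-smooth, and a call returns the gradient of one of them.

For $\mu>0$, the Moreau envelope is
$$e_\mu g_i(w):=\min_x\Big\{g_i(x)+\frac1{2\mu}\|w-x\|^2\Big\}.$$
A proximal operation returns a minimizer $\zeta_i^\mu(w)$, and we set $p_i^\mu(w):=(w-\zeta_i^\mu(w))/\mu$. Both $g_i(w)$ and $\zeta_i^\mu(w)$ are assumed measurable in $(i,w)$. With $\partial$ the limiting subdifferential,
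$$p_i^\mu(w)\in\partial g_i(\zeta_i^\mu(w)),\qquad \|p_i^\mu(w)\|\le l,\qquad g_i-\tfrac{\mu l^2}2\le e_\mu g_i\le g_i.\tag{2}$$
The first relation is the optimality condition, and the others follow from Lipschitz continuity.

As is customary for splitting methods, each regularizer may be differentiated at its own nearby point. We measure stationarity by
$$S_\delta(w):=\inf\big\{\|\nabla f(w)+\mathbb E_i[u_i]\|:\ u_i\in\partial g_i(x_i),\ \|x_i-w\|\le\delta\text{ for all }i\big\},$$
where the infimum is over measurable selections, and we seek $\bar w$ with $\mathbb E\,S_\delta(\bar w)\le\epsilon$. Our default radius is $\delta=\epsilon/L$. For $m=1$, a selection with residual $\epsilon$ then gives $\operatorname{dist}(0,\partial h(x_1))\le2\epsilon$, the criterion of Metel and Takeda (2019a). For finite $m$, limits of such points as $\delta,\epsilon\to0$ satisfy $0\in\nabla f(w)+\mathbb E_i[\partial g_i(w)]$.

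The smoothing approach works with $f+\mathbb E_i[e_\lambda g_i]$, and makes small the quantity
$$A_\lambda(w):=\|\nabla f(w)+\mathbb E_i[p_i^\lambda(w)]\|.$$
This suffices because $S_{l\lambda}\le A_\lambda$ by (2).

## 3. Shifted auxiliary functions of $h(w)$

Fix $\lambda>0$ and a number of levels $J\ge1$, and let $\lambda_j:=(J-j+1)\lambda$. We give each regularizer its own shift vectors $v_1(i),\dots,v_J(i)$. Suppressing $i$, define for $j=1,\dots,J$
$$\Phi_j(w;v):=e_{\lambda_j}g_i\Big(w-\lambda\sum_{t<j}v_t\Big)+\frac\lambda2\sum_{t<j}\|v_t\|^2,\qquad P_j(w;v):=p_i^{\lambda_j}\Big(w-\lambda\sum_{t<j}v_t\Big).$$
In particular $\Phi_1=e_{J\lambda}g_i$. To *refresh level $j$ at $w$* is to overwrite each of $v_j,\dots,v_J$ by $P_j(w;v)$.

**Property 1.** For all $w$, $v$ and $2\le t\le J$,
$$\Phi_{t-1}(w;v)\le\Phi_t(w;v)-\frac\lambda4\|P_t(w;v)-v_{t-1}\|^2.\tag{3}$$
If $v^+$ results from refreshing level $j$ at $w$, then for all $w'$,
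$$\Phi_J(w';v^+)\le\Phi_j(w;v)+\langle v_J^+,w'-w\rangle+\frac1{2\lambda}\|w'-w\|^2.\tag{4}$$
Moreover, $v_J^+\in\partial g_i\big(w-\lambda\sum_{t\le J}v_t^+\big)$.

*Proof.* (3): Write $\mu=\lambda_t$ and $P=P_t(w;v)$, and let $x$ be the proximal point that defines $P$. Then $w-\lambda\sum_{\tau<t-1}v_\tau-x=\mu P+\lambda v_{t-1}$. Using $x$ as a candidate in the envelope of $\Phi_{t-1}$,
$$\Phi_t-\Phi_{t-1}\ge\frac\mu2\|P\|^2+\frac\lambda2\|v_{t-1}\|^2-\frac{\|\mu P+\lambda v_{t-1}\|^2}{2(\mu+\lambda)}=\frac{\mu\lambda}{2(\mu+\lambda)}\|P-v_{t-1}\|^2.$$
Since $\mu\ge\lambda$, this gives (3).

(4): Let $x$ be the proximal point that defines $P=P_j(w;v)$. Then $x=w-\lambda\sum_{t\le J}v_t^+$, which proves the last claim. Using $x$ as a candidate again,
$$\Phi_J(w';v^+)\le g_i(x)+\frac{\|w'-w+\lambda P\|^2}{2\lambda}+\frac\lambda2\sum_{t<j}\|v_t\|^2+\frac{(J-j)\lambda}2\|P\|^2.$$
Expanding the square gives the right-hand side of (4). ∎

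Inequality (3) replaces continuity of the proximal operator. The difference $P_t-v_{t-1}$ can be large after an arbitrarily short step, but a refresh then lowers the objective in proportion to its square. The shifts act as multipliers that are minimized over, as in the dual descent method of Sun and Sun (2021).

## 4. Shifted stochastic gradient algorithm

The algorithm estimates $\mathbb E_i[v_J(i)]$ by a telescoping sum over the levels. This layout is borrowed from nested variance reduction for smooth functions (Zhou et al., 2018).

> **Algorithm 1.** Shifted stochastic gradient algorithm (SSGA)
>
> **Input:** $w^1\in\mathbb R^d$, integers $N,J\ge1$, reals $B\ge1$, $\delta>0$.
>
> Set $\lambda=\frac{\delta}{Jl}$, $\gamma=\frac1{4(L+1/\lambda)}$, $\pi_j=B^{j/J-1}$ for $0\le j\le J$, and $v_0=\dots=v_J=0$.
>
> **For** $k=1,\dots,N$:
>
> 1. If $k=1$, let $j=1$. Otherwise draw $j\in\{1,\dots,J\}$ with $\Pr(j\le t)=\pi_t$ for $t\ge1$.
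> 2. Refresh level $j$ at $w^k$.
> 3. Let $D_j$ be the mean of $v_j(i)-v_{j-1}(i)$ over $\lceil1/\pi_{j-1}\rceil$ fresh samples $i$. Set $D_t=0$ for $t>j$.
> 4. Set $\tilde r^k=G^k+\sum_{t=1}^JD_t$ and $w^{k+1}=w^k-\gamma\tilde r^k$.
>
> **Output:** $w^R$, with $R$ uniform on $\{1,\dots,N\}$.

Step 2 only stores the point $w^k$, and the shifts are never tabulated. Each $v_t$ is either a copy of $v_{t-1}$ or equals $P_t$ at a stored point, and $v_1,\dots,v_{t-1}$ cannot change unless $v_t$ is overwritten. Hence $v_1(i),\dots,v_j(i)$ can be computed in order with at most $j$ proximal operations on $g_i$, using $O(Jd)$ memory. For finite $m$ we take the weights to be known, and when $B=m$ we compute $D_1$ exactly.

The vector $G^k$ estimates $\nabla f(w^k)$. It is constant over periods of $q:=\lfloor1/(4L\gamma)\rfloor\ge1$ iterations, and is recomputed at the points $z_s:=w^{sq+1}$.

- In the stochastic case, it is the mean of $M$ gradient calls at $z_s$.
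- In the finite-sum case, we use SARAH (Nguyen et al., 2017) with $b=\lceil\sqrt n\rceil$. The estimate is $\nabla f(z_s)$ if $b$ divides $s$. Otherwise it is the previous estimate plus the mean of $b$ sampled gradient differences between $z_s$ and $z_{s-1}$. In this case we set $\sigma=0$ in the bounds below.

### 4.1. Convergence analysis

Let $v^k$ denote the shifts after iteration $k$, with $v^0=0$, and define
$$r^k:=\nabla f(w^k)+\mathbb E_i[v_J^k],\qquad s_t^k:=\mathbb E_i\|P_t(w^k;v^{k-1})-v_{t-1}^{k-1}\|^2,\qquad \Gamma^k:=\sum_{t=2}^J\pi_{t-1}s_t^k.$$
The values $s_t^k$ are determined before the level of iteration $k$ is drawn. We first bound the two parts of the error $\tilde r^k-r^k$.

**Lemma 2.** Let $e_t^k:=D_t-\mathbb E_i[v_t^k-v_{t-1}^k]$ after iteration $k$. Then
$$\sum_{k=1}^N\mathbb E\Big\|\sum_{t=1}^Je_t^k\Big\|^2\le\frac{Nl^2}B+\sum_{k=2}^N\mathbb E\,\Gamma^k.$$
The first term on the right is absent if $D_1$ is exact.

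*Proof.* The level $j$ is independent of the past, and there are three cases.

- If $j>t$, then $e_1,\dots,e_t$ are unchanged.
- If $j=t$, then $e_1,\dots,e_{t-1}$ are unchanged, and the new $e_t$ has conditional mean zero.
- If $j<t$, then the new $e_t$ is zero.

By induction on $k$, we have $\mathbb E\langle e_\tau^k,e_t^k\rangle=0$ for $\tau<t$, and $\mathbb E\|e_1^k\|^2\le l^2/B$. For $t\ge2$ we have $e_t^1=0$. Since $\Pr(j=t)\le\pi_t$,
$$\mathbb E\|e_t^k\|^2\le(1-\pi_t)\,\mathbb E\|e_t^{k-1}\|^2+\pi_t\pi_{t-1}\,\mathbb E\,s_t^k.$$
Summing over $k$ gives $\sum_k\mathbb E\|e_t^k\|^2\le\pi_{t-1}\sum_{k\ge2}\mathbb E\,s_t^k$. Summing over $t$ completes the proof. ∎

**Lemma 3.** The estimates of the loss gradient satisfy
$$\sum_{k=1}^N\mathbb E\|G^k-\nabla f(w^k)\|^2\le\frac14\sum_{k=1}^N\mathbb E\|\tilde r^k\|^2+\frac{2N\sigma^2}M.$$

*Proof.* Let $W_s$ be the sum of $\|\tilde r^k\|^2$ over period $s$. Every iterate of this period, as well as $z_{s+1}$, is within squared distance $\gamma^2qW_s$ of $z_s$. The sum of $\|\nabla f(w^k)-\nabla f(z_s)\|^2$ over the period is therefore at most $L^2\gamma^2q^2W_s\le W_s/16$.

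It remains to bound the errors at the points $z_s$, each counted at most $q$ times. In the stochastic case they total at most $N\sigma^2/M$. In the finite-sum case, the update after period $s$ adds at most $L^2\gamma^2q\,\mathbb EW_s/b$ to the mean squared error, and this persists for fewer than $b$ periods. The total is then at most $\sum_s\mathbb EW_s/16$. We combine the two bounds using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. ∎

**Theorem 4.** The output of SSGA satisfies $S_\delta(w^R)\le\|r^R\|$ and
$$\mathbb E\|r^R\|^2\le\frac{8(L+Jl/\delta)(\Delta+l\delta/2)}N+\frac{2l^2}B+\frac{4\sigma^2}M.$$
The middle term is absent if $D_1$ is exact. If $J=1$, then $\|r^R\|=A_\lambda(w^R)$.

*Proof.* All shifts have norm at most $l$. By Property 1, $v_J^k(i)$ is thus a subgradient of $g_i$ at a point within $J\lambda l=\delta$ of $w^k$, so $S_\delta(w^k)\le\|r^k\|$. When $J=1$, we have $v_1^k(i)=p_i^\lambda(w^k)$.

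Let $H^k:=f(w^k)+\mathbb E_i[\Phi_J(w^k;v^{k-1})]$. By (2) and (3), $H^1\le h(w^1)$ and $H^{N+1}\ge\inf h-l\delta/2$. If iteration $k$ uses level $j$, then (3), (4) and the smoothness of $f$ give
$$H^{k+1}\le H^k-\frac\lambda4\sum_{t>j}s_t^k-\gamma\langle r^k,\tilde r^k\rangle+\frac\gamma8\|\tilde r^k\|^2.$$
For $k\ge2$, the conditional expectation of $\sum_{t>j}s_t^k$ is $\Gamma^k$. Also,
$$-\langle r^k,\tilde r^k\rangle\le-\tfrac12\|r^k\|^2-\tfrac12\|\tilde r^k\|^2+\|G^k-\nabla f(w^k)\|^2+\Big\|\sum_te_t^k\Big\|^2.$$
Summing over $k$ and applying Lemmas 2 and 3,
$$\frac\gamma2\sum_{k=1}^N\mathbb E\|r^k\|^2\le\Delta+\frac{l\delta}2+\Big(\gamma-\frac\lambda4\Big)\sum_{k=2}^N\mathbb E\,\Gamma^k+\gamma N\Big(\frac{l^2}B+\frac{2\sigma^2}M\Big).$$
Since $\gamma\le\lambda/4$, the sum of the $\Gamma^k$ can be dropped. Dividing by $\gamma N/2$ gives the result. ∎

**Corollary 5.** Let $\epsilon\le l$, $\tilde\Delta:=\Delta+l\delta/2$ and $B:=\min\{m,8l^2/\epsilon^2\}$. For every $J\ge1$, SSGA achieves $\mathbb E\,S_\delta(w^R)\le\epsilon$ with
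$$O\Big(J^2B^{1/J}\Big(L+\frac{Jl}\delta\Big)\frac{\tilde\Delta}{\epsilon^2}\Big)$$
proximal operations in expectation. For $J=1$ it also achieves $\mathbb E\,A_\lambda(w^R)\le\epsilon$. The number of gradient calls is $O\big((1+L\tilde\Delta/\epsilon^2)(1+\sigma^2/\epsilon^2)\big)$ in the stochastic case, and $O(n+\sqrt nL\tilde\Delta/\epsilon^2)$ in the finite-sum case.

*Proof.* Take $N=\lceil16(L+Jl/\delta)\tilde\Delta/\epsilon^2\rceil$ and $M=1+\lceil16\sigma^2/\epsilon^2\rceil$ in Theorem 4, and apply Jensen's inequality. The first iteration uses $\lceil B\rceil\le N$ proximal operations. Each later one uses at most $\sum_jj\,\pi_j\lceil1/\pi_{j-1}\rceil\le2J^2B^{1/J}$ in expectation.

Since $q\ge1/(8L\gamma)$, there are $O(1+L\tilde\Delta/\epsilon^2)$ periods. In the stochastic case each costs $M$ gradient calls. In the finite-sum case every $b$-th period costs $n$, and the others cost $2b$. ∎

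Choosing $\delta=\epsilon/L$ and $J=\lceil\log_2(2B)\rceil$ gives $O(\epsilon^{-3}\log^3(2B))$ proximal operations. The gradient call complexities, $O(\epsilon^{-4})$ and $O(n+\sqrt n\,\epsilon^{-2})$, are those of Xu et al. (2019) for a single regularizer.

## 5. Lower bounds

We consider randomized algorithms that start at $0$ and may choose any $\mu>0$ in each proximal operation. We assume that the number of calls, and the norms of the queries and the output, have bounds that do not depend on the dimension. These bounds are otherwise arbitrary. By Markov's inequality, the results extend with other constants to expected cost and expected residual.

We use the random rotation technique of Woodworth and Srebro (2016) and Carmon et al. (2020). An instance on $\mathbb R^D$ is placed in $\mathbb R^d$ through $w\mapsto U^Tw$, where $U$ has uniformly random orthonormal columns. The *answer* to a call is the gradient, or the displacement $w-\zeta_i^\mu(w)$.

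**Property 6.** Suppose a growing set of *known* coordinates is updated at each call, using only which functions have been called and randomness independent of $U$. Suppose also that, whenever the previously unknown coordinates of a query are at most $\tau$ in absolute value, the answer is supported on and determined by the coordinates known after the call. Let the *ideal run* be the run in which answers are always computed from the known coordinates alone.

If $d$ is large enough, then with probability at least $3/4$ the actual run equals the ideal run, and all unknown coordinates of the output are at most $\tau$ in absolute value.

*Proof.* Condition on the history of the ideal run and on the known columns of $U$. Each unknown column $u$ is then uniform on the unit sphere orthogonal to the known columns. For the next query or the output $w$, we get $\Pr(|\langle u,w\rangle|>\tau)\le\|w\|^2/(\tau^2(d-D))$. A union bound over calls and columns is at most $1/4$ for large $d$. The two runs agree until the first such event. ∎

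### 5.1. The smoothed objective

We first take $\lambda=1$ and $f=0$. The instance is a chain of $K$ stages, each made of $T$ blocks of $m$ coordinates. A chain with two scales also appears in Kornowski (2026). Here each regularizer reveals only its own coordinate of a block, and a constant fraction of the block must be found before the next one opens.

Fix integers $K\ge1$, $T\ge5K$ and $2\le m\le T$, and set
$$a=\frac1T,\qquad r=10\sqrt T,\qquad\beta=\frac1{r\sqrt m},\qquad s=100\beta,\qquad\eta=\frac{m\beta}{100}.$$
Then $m\beta s=a$, $\eta s=m\beta^2=r^{-2}=a/100$ and $\eta\le10^{-3}$. The coordinates are $x_{k,t,i}$, $y_k$ and $z$, for $k\le K$, $t\le T$ and $i\le m$. With $\theta(y):=(1-y/r)_+$, define
$$C_k:=\sum_{j<k}\big(10\,\theta(y_j)-5\big),\qquad D_{k,t}:=\beta\sum_{i=1}^m(s-x_{k,t,i})_+,$$
$$V_{k,t}:=C_k+\sum_{\tau<t}\Big(D_{k,\tau}-\frac a4\Big)+\mathbf 1_{\{t=T\}}\big(\theta(y_k)-1\big).$$

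For $i=1,\dots,m$, let $g_i$ be the minimum of the following pieces over all $k$ and $t$. A superscript $\mu$ denotes the Moreau envelope.

| Piece | Function | Envelope |
|---|---|---|
| main piece $(k,t)$ | $V_{k,t}-\eta\lvert x_{k,t,i}+2s\rvert$ | $V^\mu_{k,t}-\eta\lvert x_{k,t,i}+2s\rvert-\mu\eta^2/2$ |
| guard $k$ | $C_k+4-\lvert z\rvert$ | $C_k^\mu+4-\lvert z\rvert-\mu/2$ |
| global guard | $9-2\lvert z\rvert$ | $9-2\lvert z\rvert-2\mu$ |

The guards prevent calls with large $\mu$ from looking ahead. We add one convex regularizer, $g_0:=4\operatorname{dist}(\cdot,X)$, where
$$X:=\{|x_{k,t,i}|\le s,\ \ y_k\ge-1/r,\ \ z=0\}.$$
The weight of $g_0$ is $1/2$, and the other weights are $1/(2m)$.

Every piece is $2$-Lipschitz, and $g_i\ge-5K-2\operatorname{dist}(\cdot,X)$. Since $h(0)\le0$, we have $h(0)-\inf h\le5K/2$.

Each piece is separable, so its envelope is computed one coordinate at a time. The envelope of a hinge $c(u_0-u)_+$ is non-negative and lies at most $\mu c^2/2$ below the hinge. For $\mu=1$, its derivative is $-\min\{c,(u_0-u)_+\}$. In particular,
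$$V^\mu_{k,1}=C_k^\mu\ge-5(K-1),\qquad V^\mu_{k,t}\ge C_k^\mu-\tfrac54.\tag{5}$$
A piece is *active* if its envelope is the smallest. Every proximal point of $g_i$ is a proximal point of an active piece.

**Lemma 7.** If $y_K\le1$, then $2A_1(w)>10^{-4}/r$ for every choice of proximal points.

*Proof.* Let $G:=p_0^1(w)+\frac1m\sum_{i\ge1}p_i^1(w)$, so that $\|G\|=2A_1(w)$. Suppose that $\|G\|\le10^{-4}/r$. Then $\|p_0^1\|\le3$, so $p_0^1$ equals $w$ minus its projection on $X$, and $|z|\le3$. Consequently guard $k$ loses to piece $(k,1)$, and the global guard loses to piece $(1,1)$. Each $i\ge1$ therefore selects a main piece $(k_i,t_i)$.

*The $x$-coordinates.* The entry of $G$ at a coordinate $x=x_{k,t,i}$ is
$$G_x=\operatorname{sign}(x)(|x|-s)_+-\rho_{k,t}\min\{\beta,(s-x)_+\}\mp\frac\beta{100}\mathbf 1_{\{(k_i,t_i)=(k,t)\}}.\tag{6}$$
Here $\rho_{k,t}$ is the fraction of indices that select a later piece of stage $k$, and the last sign is negative when $x>-2s$. It follows that
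$$x\le-2s\quad\Longrightarrow\quad s-x\le4|G_x|.\tag{7}$$
Call $i$ *good* if $|G_x|<\beta/100$ at $x=x_{k_i,t_i,i}$. At most $10^{-4}m$ indices are not good. For a good index, (6) forces $s<x<2s$. As its piece is active,
$$V^1_{k_i,t_i}\le\min_{k,t}V^1_{k,t}+0.04a.\tag{8}$$

*The $y$-coordinates.* All contributions to $G$ at $y_j$ are non-positive. Hence $y_j\ge-2/r$, and so $\theta(y_j)-1\le0.02a$. If at least $m/100$ of the selected pieces involve $y_j$, then $\min\{1/r,(r-y_j)_+\}\le10^{-2}/r$. In that case
$$y_j\ge r-1/r,\qquad\text{and}\qquad C^1_{j+1}\le C^1_j-4\ \text{ if }j<K.\tag{9}$$

*Most indices select the same piece.* Let $k$ be the largest stage such that at least $m/100$ indices have $k_i\ge k$. Then (9) holds for all $j<k$, so by (5) and (8) no good index has $k_i<k$.

Let $t$ be largest such that at least $m/100$ indices have $k_i=k$ and $t_i\ge t$. For $\tau<t$ we have $\rho_{k,\tau}\ge1/100$, so (6) and (7) give $(s-x)_+\le3\cdot10^4|G_x|$ throughout block $(k,\tau)$. Thus
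$$D_{k,\tau}\le3\cdot10^4\beta\sqrt m\,\|G\|\le0.03a,\qquad V^1_{k,t}\le V^1_{k,\tau}-0.2a.$$
By (8), no good index selects $(k,\tau)$. At least $0.97m$ indices are therefore good and select $(k,t)$, and their coordinates in this block exceed $s$.

*The next piece is better.* If $t<T$, then (7) gives
$$D_{k,t}\le\beta\big(0.03m\cdot3s+4\sqrt m\,\|G\|\big)\le0.1a.$$
Hence $V^1_{k,t+1}\le V^1_{k,t}-0.13a$, contradicting (8). So $t=T$, and (9) holds for $j=k$. If $k<K$, this contradicts (5) and (8). If $k=K$, it contradicts $y_K\le1$. ∎

We next specify the known coordinates. Assign the calls, in consecutive groups of $\lfloor m/2\rfloor$, to the pairs $(k,t)$ with $t<T$ in lexicographic order. When group $(k,t)$ begins, the known coordinates are $z$, all blocks before $(k,t)$, and $y_1,\dots,y_{k-1}$. A call to $g_i$ with $i\ge1$ during this group adds $x_{k,t,i}$.

**Lemma 8.** This rule satisfies the hypothesis of Property 6 with $\tau=\beta$, for all $\mu>0$.

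*Proof.* Unknown coordinates of size at most $\beta$ satisfy the constraints of $X$, so the claim holds for $g_0$. Consider a call to $g_i$, $i\ge1$, in group $(k,t)$, with ties broken in a fixed order. The only pieces that involve coordinates still unknown after the call are the main pieces after $(k,t)$ and the guards after $k$. We show that none of them is active. In these main pieces, the term $\eta|x+2s|$ is at most $0.03a$.

If $\mu\ge10K$, then by (5) all of these pieces have envelope at least $-5K-|z|-\mu/2$. The global guard is strictly smaller.

Let $\mu<10K$. For $j\ge k$, the envelope of $10\theta(y_j)-5$ is at least $5-10\beta/r-\mu/(2T)>3$. Hence $C^\mu_{k'}>C_k^\mu+3$ for $k'>k$. Later guards lose to guard $k$, and by (5) the main pieces of later stages lose to piece $(k,1)$.

The pieces $(k,t')$ with $t'>t$ remain. If $\mu\ge12$, they lose to guard $k$, because $\mu(1-\eta^2)/2>4+\frac54+0.03$. If $\mu<12$, each block $(k,\tau)$ with $\tau\ge t$ has at least $m/2$ unknown coordinates, so
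$$D^\mu_{k,\tau}\ge\frac m2\big(99\beta^2-6\beta^2\big)>0.46a.$$
The envelope of $\theta(y_k)-1$ is at least $-7/r^2=-0.07a$. Thus $V^\mu_{k,t'}\ge V^\mu_{k,t}+0.14a$, and piece $(k,t')$ loses to piece $(k,t)$. ∎

**Theorem 9.** There is a universal $c>0$ with the following property. Let $m\ge2$ and $\lambda l^2\le\Delta\le c\lambda l^4/\epsilon^2$. Consider any algorithm that makes at most
$$c\,\min\Big\{m,\frac{l^2}{\epsilon^2}\Big\}\frac{\Delta}{\lambda\epsilon^2}$$
proximal operations, on regularizers of its choice. There is an instance with $f=0$ and at most $m+1$ regularizers on which its output has $A_\lambda(\bar w)>2\epsilon$ with probability at least $3/4$.

*Proof.* Take $T=\lfloor10^{-13}l^2/\epsilon^2\rfloor$ and $K=\lfloor\Delta/(\lambda l^2)\rfloor$, and replace $m$ by $\min\{m,T\}$. For small $c$ we have $T\ge5K$, and the number of calls is less than $K(T-1)\lfloor m/2\rfloor$. Hence $y_K$ remains unknown.

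Rescale each regularizer to $\frac{\lambda l^2}{16}g_i\big(\frac{4w}{\lambda l}\big)$. The new regularizers are $l$-Lipschitz, the initial gap is at most $\Delta$, and the parameter $\lambda$ corresponds to $\mu=1$. By Property 6 and Lemmas 7 and 8, with probability at least $3/4$,
$$A_\lambda(\bar w)>\frac l4\cdot\frac{10^{-4}}{2r}>2\epsilon.$$
Some fixed $U$ attains at least this probability. ∎

For fixed $L,l,\Delta$ and $\lambda=\epsilon/(lL)$, the condition on $\Delta$ holds for all small $\epsilon$. Corollary 5 with $J=1$ then matches Theorem 9, and the complexity is $\Theta(\epsilon^{-5})$ for large $m$. A smaller $\lambda$ does not help, since the theorem may be applied with a smaller $\Delta$.

### 5.2. The original objective

Here the algorithm receives independent samples $g_i$ as black boxes and may call each of them repeatedly. We use a chain that advances at random, following Arjevani et al. (2023).

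**Theorem 10.** There are universal $c,C>0$ with the following property. Let $\epsilon\le l/20$, $\delta\ge\epsilon/L$ and $\Delta\ge C\epsilon\delta$. Consider any algorithm that has exact gradients of $f$ and makes at most $c\,l\Delta/(\delta\epsilon^2)$ proximal operations. There is an instance with convex regularizers on which $S_\delta(\bar w)>2\epsilon$ with probability at least $1/2$.

*Proof.* Let $r=C_1\delta$ with $C_1\ge12$, $K=\lfloor\Delta/(51\pi\epsilon r)\rfloor$ and $p=20\epsilon/l$. Let $\Psi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. In coordinates $x_k,y_k$, $k\le K$, and with $y_0:=2r$, set
$$f:=51\epsilon r\sum_{k=1}^K\Big[\Big(-1-\frac{x_k}r\Big)_+^2-\Psi\Big(\frac{y_{k-1}}r\Big)\Big(\frac\pi2+\arctan\frac{x_k}r\Big)\Big].$$
This function is $O(\epsilon/r)$-smooth, and hence $L$-smooth for large $C_1$. All of its partial derivatives are non-positive.

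The regularizers are indexed by a random set $I\subseteq\{1,\dots,K\}$ that contains each $k$ independently with probability $p$:
$$g_I:=\frac l2\|b_I\|,\qquad b_k:=(x_k-y_k-r)_+.$$
They are convex and $l$-Lipschitz, and $h(0)-\inf h\le\Delta$. A subgradient of $g_I$ has $x$-part $\frac l2\nu$ and $y$-part $-\frac l2\nu$, where $\nu\ge0$, and $\nu=b_I/\|b_I\|$ wherever $b_I\ne0$.

*If $y_K<2r$, then $S_\delta>2\epsilon$.* Let $k$ be the first index with $y_k<2r$. If $x_k\le4r$, then $\partial f/\partial x_k\le-3\epsilon$. The $x_k$ and $y_k$ entries of any residual then sum to at most $-3\epsilon$, so its norm is at least $3\epsilon/\sqrt2$.

Otherwise $b_*:=\max_jb_j\ge r$, attained at some $j_*$. Moving a distance $\delta$ changes the vector $b$ by at most $b_*/8$. The $y$-part of any residual has norm at least $\frac l2\|\mathbb E\nu\|$, so it suffices to show $\|\mathbb E\nu\|\ge p/4$.

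- Suppose $p\|b\|^2\le8b_*^2$. Given $j_*\in I$, the mean of $\|b_I\|$ is at most $3b_*$, and $\nu_{j_*}\ge\frac78b_*/(\|b_I\|+b_*/8)$. Jensen's inequality gives $\mathbb E\nu_{j_*}\ge p/4$.
- Suppose $p\|b\|^2>8b_*^2$. The variance of $\|b_I\|^2$ is at most $p\|b\|^2b_*^2$, so $\|b_I\|^2\ge p\|b\|^2/2$ with probability at least $1/2$. On this event, $\langle\nu,b\rangle\ge\|b_I\|-b_*/4\ge0.6\sqrt p\,\|b\|$. Since $\langle\nu,b\rangle\ge0$ always, $\|\mathbb E\nu\|\ge0.3\sqrt p\ge p/4$.

*The coordinate $y_K$ is hard to find.* In state $k$, starting from $k=1$, the known coordinates are $x_1,y_1,\dots,y_{k-1},x_k$. The state advances by one when a regularizer with $k\in I$ is called. If the unknown coordinates of a query are at most $r/3$ in absolute value, the terms of $f$ after the $k$-th vanish near the query. Also, $g_I$ then has the same proximal point as its minorant $g_{I\cap\{1,\dots,k\}}$. So Property 6 applies.

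In the ideal run, membership of $k$ in a sampled set is not examined before state $k$. Each proximal operation therefore advances the state with conditional probability at most $p$. After at most $K/(4p)$ operations, $y_K$ is still unknown with probability at least $3/4$. Since $K/(4p)=\Omega(l\Delta/(\delta\epsilon^2))$, the theorem follows by fixing $U$. ∎

## 6. Application

Let $g_i(w)=\varphi(c_i^Tw)$ with $c_i\ne0$, where $\varphi(u)=\kappa\log(1+|u|/\nu)$ is the log-sum penalty. A proximal point differs from $w$ only along $c_i$, so
$$\zeta_i^\mu(w)=w+\frac{u-c_i^Tw}{\|c_i\|^2}\,c_i,\qquad u\in\operatorname{prox}_{\mu\|c_i\|^2\varphi}(c_i^Tw).$$
The scalar problem has a closed-form solution, as it does for SCAD, MCP and the capped $l_1$-norm (Gong et al., 2013).

For a fused penalty averaged over the edges of a graph, $c_i$ is a difference of two coordinate vectors and $l=\sqrt2\,\kappa/\nu$. For given $L$, $\Delta$, $\kappa$ and $\nu$, Corollary 5 bounds the number of scalar proximal operations by $O(\epsilon^{-3}\log^3(1/\epsilon))$, whatever the size of the graph. If the penalties are summed rather than averaged, $l$ is multiplied by the number of edges.

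## 7. Conclusion and future research

With many non-convex regularizers, the Moreau-smoothed problem is polynomially harder than the problem it approximates. Its proximal operator complexity reaches $\Theta(\epsilon^{-5})$, while that of the original problem is $\epsilon^{-3}$ up to logarithmic factors.

We have not determined whether the logarithmic factors are necessary, or whether the exponent $3+2/J$ can be improved when each sampled regularizer may be called only $J$ times. The practical performance of SSGA also remains to be tested.
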